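\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cR}{\mathcal R}\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}\newcommand{\EE}{\mathbb E}\newcommand{\FF}{\mathbb F}
\newcommand{\LL}{\mathbb L}\newcommand{\RR}{\mathbb R}\newcommand{\bu}{\mathbf u}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bT}{\mathbf T}\newcommand{\wto}{\rightharpoonup}
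\DeclareMathOperator{\Ran}{Ran}\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Stochastic Mean-Field Stackelberg Differential Games with Random Coefficients and Nonlinear Mean Terms: Existence under Coercivity and a Four-Level Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider open-loop stochastic Stackelberg games with random, operator-valued coefficients. The dynamics are linear and the costs are quadratic, except for additive terms that depend on the mean state. These terms may be arbitrary Lipschitz functions in the dynamics and arbitrary continuous functionals in the costs, so the follower may face a nonconvex problem with several solutions. With two levels, quadratic coercivity of the players' costs gives an equilibrium on every finite horizon, without sign conditions on the weights. With three levels, an equilibrium exists if the quadratic part of the top player's cost is also nonnegative. With four levels, existence can fail even for positive control weights and nonnegative state weights. For two levels with affine dynamics and uniformly convex quadratic parts, we reduce the game exactly to a deterministic one. Each leader-optimal equilibrium is then a limit of solutions of a linear FBSDE with deterministic multipliers, and we give three conditions under which no limit is needed. These results extend the linear-quadratic theory of Yang, Xiong and Wang.
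\end{abstract}

\end{frontmatter}

\section{Introduction}

Hierarchical decisions are commonly modelled by Stackelberg games: a leader announces a control, and a follower optimizes with that announcement in hand. For stochastic linear-quadratic (LQ) systems, Yong \cite{Yong} showed that the leader then controls a forward-backward stochastic differential equation (FBSDE). Maximum principles for nonlinear games were obtained by Bensoussan, Chen and Sethi \cite{BCS} and, in a mean-field model, by Huang and Huang \cite{HH}. These works describe the follower by its first-order optimality system. If the follower's cost is not convex, that system may admit controls that are not best responses, as Mirrlees \cite{Mirrlees} observed in contract theory.

Mean-field terms and random coefficients together cause a further difficulty, since the mean state does not satisfy a closed equation. For a single controller, Wei, Yong and Yu \cite{WYY} used operator coefficients, and Xiong and Xu \cite{XX} introduced extended Lagrange multipliers. More recently, Shao, Xu and Zhang \cite{SXZ} treated a quadratic terminal mean cost, and Wei and Yong \cite{WY} developed a closed-loop theory for time-local operator coefficients. In problems without mean-field terms, Sun, Xiong and Yong \cite{SXY} used uniform convexity in place of sign conditions.

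The work closest to ours is that of Yang, Xiong and Wang \cite{YXW}. They study a two-level mean-field LQ game with nonnegative state weights and uniformly positive weights on the controls, the mean controls and the mean state. Their main theorem gives a unique optimal control for the leader and describes it by an FBSDE with deterministic multipliers. It rests on the fact that the follower's response is affine.

We allow the mean state to enter nonlinearly. The response can then be multivalued and discontinuous, and we know of no earlier existence theorem covering this case. Harris \cite{Harris} and Hellwig and Leininger \cite{HL} proved existence for games of perfect information with any number of moves, but they require compact action sets and continuous payoffs. Here balls of controls are only weakly compact, and the costs are not weakly continuous.

Our argument uses the compactness of the mean state. Along a weakly convergent sequence, each cost splits into its value at the limit and a purely quadratic defect, in the spirit of Brezis and Lieb \cite{BL}. Coercivity forces the defect to be a Legendre form in the sense of Hestenes \cite{Hestenes}. We then compare a best response with competitors that carry the same oscillation. This last device is the mutual recovery sequence of Mielke, Roub\'i\v cek and Stefanelli \cite{MRS}.

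The paper makes three contributions.
\begin{itemize}
\item Under coercivity, we prove existence for two levels, and for three levels when the top player's quadratic form is nonnegative (Theorem~\ref{th:main}). The mean-state terms need not be convex, smooth or small. Convex constraints on a mean control are also allowed, for the top player and for any player who acts only on the drift and has an invertible control weight.
\item For two levels with affine dynamics, uniformly convex quadratic parts and no such constraints, we characterize all leader-optimal equilibria by a deterministic game and a linear FBSDE (Theorem~\ref{th:rep}). The existence and uniqueness result of \cite{YXW} is a special case.
\item We show where the existence theorem stops. It fails with four levels, and with three levels if the extra sign condition is dropped (Theorem~\ref{th:four}). It also fails if the costs may depend on a statistic of the law that is not a function of the mean (Proposition~\ref{pr:law}).
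\end{itemize}

Section~\ref{sec:model} sets up the game and the assumptions. Section~\ref{sec:theory} treats the follower and then the leader. Section~\ref{sec:sharp} gives the counterexamples, and Section~\ref{sec:end} concludes. The proofs are collected in the appendices.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}

Fix $T>0$, a scalar Brownian motion $W$, and its augmented filtration $\FF=(\cF_t)$. There are $N\ge2$ players. Player $N$ announces a control first, and player $1$ does so last. Player $i$ chooses $u_i$ in the space $\cU_i$ of square-integrable progressive $\RR^{m_i}$-valued processes. We write $\bu=(u_1,\dots,u_N)$, and a bar denotes expectation. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the relevant $L^2$ space, so they include the expectation and, for processes, the time integral.

The state starts from $X(0)=x\in\RR^n$ and satisfies
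\begin{equation}\label{eq:state}
dX=\Big[\cA X+\sum_j\cB_ju_j+b(t,\bar X(t))\Big]dt
+\Big[\cC X+\sum_j\cD_ju_j+\sigma(t,\bar X(t))\Big]dW.
\end{equation}
Player $i$ minimizes $J_i(\bu)=I_i(\bu)+\Psi_i(\bar u_i)$, where
\begin{equation}\label{eq:cost}
I_i(\bu)=\langle\cQ_iX,X\rangle+\langle\cG_iX(T),X(T)\rangle
+\langle\cR_iu_i+2\rho_i,u_i\rangle+\Phi_i(\bar X).
\end{equation}
The functional $\Phi_i$ may depend on the whole mean path.

A \emph{strategy} of player $i$ assigns a control to each history $h=(u_{i+1},\dots,u_N)$. An \emph{equilibrium} is a family of strategies in which, after every history, each player's choice minimizes its cost given the strategies of the later players. Let $E_i(h)$ be the set of equilibrium outcomes $(u_1,\dots,u_i)$ of the subgame that follows $h$, and let $E_0$ consist of the empty tuple. As in \cite{Harris,HL}, we have $(a,u)\in E_i(h)$ if and only if $a\in E_{i-1}(u,h)$ and
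\begin{equation}\label{eq:rec}
\text{for every }u'\in\cU_i\text{ there is }a'\in E_{i-1}(u',h)\text{ with }J_i(a,u,h)\le J_i(a',u',h).
\end{equation}
Indeed, an equilibrium supplies the continuations $a'$. Conversely, continuation equilibria can be chosen separately for each $u'$, with outcome $a$ when $u'=u$.

\medskip\noindent\textbf{Problem (NMF-F).} For a given history $h$, determine the set $E_1(h)$ of minimizers of $J_1(\cdot,h)$.

\medskip\noindent\textbf{Problem (NMF-L).} Minimize $J_N(a,u)$ over all $u\in\cU_N$ and $a\in E_{N-1}(u)$.

\medskip
If all the sets $E_{N-1}(u)$ are nonempty, \eqref{eq:rec} shows that a solution of Problem (NMF-L) is an equilibrium outcome, and that no equilibrium is better for the top player. For $N=2$ and a unique follower response, this is the usual leader's problem.

\subsection{Preliminaries}

We use the following spaces.
\begin{itemize}
\item $L^2_\FF(\RR^k)$: square-integrable progressive processes. The deterministic ones form the subspace $\LL^2$.
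\item $L^{2,c}_\FF(\RR^n)$: continuous adapted processes with $\EE\sup_t|X(t)|^2<\infty$.
\item $\mathscr C=C([0,T];\RR^n)$, with the uniform norm $\|\cdot\|_\infty$.
\item $\cX=L^2_\FF(\RR^n)\times L^2(\cF_T;\RR^n)$.
\end{itemize}

Following \cite{WY}, a bounded linear operator $\cN$ between $L^2_\FF$ spaces is \emph{time-local} if it commutes with multiplication by indicators of time intervals. Adjoints, products and bounded inverses of such operators are time-local. Restricting to intervals and differentiating gives, for a.e.\ $t$,
\begin{equation}\label{eq:local}
\EE|(\cN\xi)(t)|^2\le\|\cN\|^2\,\EE|\xi(t)|^2,\qquad
\EE[(\cN\xi)(t)\cdot\zeta(t)]=\EE[\xi(t)\cdot(\cN^*\zeta)(t)].
\end{equation}
Expectation and multiplication by a bounded progressive matrix are examples.

\medskip\noindent\textbf{(H1):} The operators $\cA,\cC,\cB_i,\cD_i$ are time-local. The functions $b(t,\omega,y)$ and $\sigma(t,\omega,y)$ are progressive and uniformly Lipschitz in $y$, and $b(\cdot,0),\sigma(\cdot,0)\in L^2_\FF(\RR^n)$.

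\medskip\noindent\textbf{(H2):} The operators $\cQ_i,\cR_i,\cG_i$ are bounded and self-adjoint, the first two are time-local, and $\rho_i\in\cU_i$. Each $\Phi_i:\mathscr C\to\RR$ is continuous. Each $\Psi_i:\LL^2\to[0,\infty]$ is convex, lower semicontinuous and not identically infinite. If $i<N$ and $\Psi_i\not\equiv0$, then $\cD_i=0$ and $\cR_i$ has a bounded inverse.

\medskip\noindent\textbf{(H3):} For each player $i$ and each $r>0$ there are $\delta,K>0$ such that
\[
I_i(a,u,h)\ge\delta\|u\|^2-K\qquad\text{whenever }\|h\|\le r,\ u\in\cU_i,\ a\in E_{i-1}(u,h).
\]

The coercivity condition (H3) does not presuppose that the sets $E_{i-1}$ are nonempty. It follows at once from the standard sign conditions below. Corollary~\ref{co:iff} gives a criterion for indefinite weights.

\medskip\noindent\textbf{(H3$^+$):} For every $i$, $\cQ_i\ge0$, $\cG_i\ge0$, $\cR_i\ge\delta I$ for some $\delta>0$, and $\Phi_i$ is bounded below.

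\begin{remark}\label{re:source}
The model of \cite{YXW} has $N=2$, $\Phi_i=\Psi_i=0$, $\rho_i=0$, and $b,\sigma$ independent of $y$. Its mean-field terms are contained in our operators:
\begin{gather*}
\cA X=\cA_1X+\cA_2\bar X,\qquad \cC X=\cC_1X+\cC_2\bar X,\\
\cQ_iX=Q_iX+\EE[\bar Q_i]\bar X,\qquad \cR_iu=R_iu+\EE[\bar R_i]\bar u.
\end{gather*}
The assumptions made there imply (H1), (H2) and (H3$^+$).
\end{remark}

The next lemma is standard; see \cite{WYY} and \cite[Section 2]{WY}. The usual contraction proofs need only the first bound in \eqref{eq:local}, and the final identity is It\^o's formula.

\begin{lemma}\label{le:linear}
Assume (H1). For $\phi,\psi\in L^2_\FF(\RR^n)$ and $\xi=(\xi_0,\xi_T)\in\cX$, the equations
\begin{align*}
dX&=(\cA X+\phi)dt+(\cC X+\psi)dW,& X(0)&=x,\\
dY^\xi&=-(\cA^*Y^\xi+\cC^*Z^\xi+\xi_0)dt+Z^\xi dW,& Y^\xi(T)&=\xi_T,
\end{align*}
have unique solutions $X,Y^\xi\in L^{2,c}_\FF(\RR^n)$ and $Z^\xi\in L^2_\FF(\RR^n)$. The map $\xi\mapsto(Y^\xi,Z^\xi)$ is bounded and linear, and
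\begin{gather*}
\EE\sup_{s\le t}|X(s)|^2\le K\Big(|x|^2+\EE\int_0^t(|\phi|^2+|\psi|^2)\,ds\Big),\\
\langle\xi,(X,X(T))\rangle=Y^\xi(0)\cdot x+\langle Y^\xi,\phi\rangle+\langle Z^\xi,\psi\rangle.
\end{gather*}
\end{lemma}

The same contraction argument solves the Lipschitz equation \eqref{eq:state} uniquely. Let $X_\circ^{\bu}$ be its solution when $x=0$ and $b=\sigma=0$, and put
\[
L\bu=(X_\circ^{\bu},X_\circ^{\bu}(T))=\sum_jL_ju_j\in\cX.
\]
When $L$ is applied to a partial tuple, the missing controls are zero. By Lemma~\ref{le:linear},
\begin{equation}\label{eq:adj}
L_j^*\xi=\cB_j^*Y^\xi+\cD_j^*Z^\xi.
\end{equation}
With $\bQ_i=\operatorname{diag}(\cQ_i,\cG_i)$, the quadratic part of $I_i$ is
\[
q_i(\bu)=\langle\bQ_iL\bu,L\bu\rangle+\langle\cR_iu_i,u_i\rangle.
\]

\begin{lemma}\label{le:split}
Assume (H1) and (H2).
\begin{enumerate}
\item[(i)] Let $\Lambda$ be a bounded linear map from a Hilbert space into $L^{2,c}_\FF(\RR^n)$, and let $\cN$ be time-local. Then $v\mapsto\EE[\cN\Lambda v]\in\LL^2$ is compact.
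\item[(ii)] If $\bu_k\wto\bu$ weakly, then
\begin{equation}\label{eq:split}
I_i(\bu_k)=I_i(\bu)+q_i(\bu_k-\bu)+o(1).
\end{equation}
In particular, $I_i$ is bounded on bounded sets.
\end{enumerate}
\end{lemma}

\section{Theory of the Problem (NMF-F) and the Problem (NMF-L)}\label{sec:theory}

Lemma~\ref{le:split} and the existence results are proved in \ref{app:A}. The results on multipliers are proved in \ref{app:B}.

\subsection{Solving the Problem (NMF-F)}

In the LQ case, the follower's response is affine. The following theorem shows what remains of this property: along weakly convergent histories, the response is affine up to an error that vanishes in norm.

\begin{theorem}\label{th:follower}
Assume (H1), (H2), and (H3) for $i=1$. Then $E_1(h)$ is nonempty and norm compact for every $h$. Moreover, there is a bounded linear operator $F:\cX\to\cU_1$ with the following property. If $h_k\wto h$ and $u_k\in E_1(h_k)$, then there is $u\in E_1(h)$ such that, along a subsequence,
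\[
\|u_k-u-FL(h_k-h)\|\to0.
\]
\end{theorem}

\subsection{Solving the Problem (NMF-L)}

We now state the main theorem.

\begin{theorem}\label{th:main}
Assume (H1)--(H3).
\begin{enumerate}
\item[(i)] If $N=2$, Problem (NMF-L) has a solution, and every minimizing sequence has a subsequence converging in norm to a solution. For all $\rho_2$ in a dense $G_\delta$ subset of $\cU_2$, all solutions have the same leader control.
\item[(ii)] If $N=3$ and $q_3\ge0$, Problem (NMF-L) has a solution.
\end{enumerate}
In both cases, every solution is an equilibrium outcome. In particular, (H1), (H2) and (H3$^+$) give an equilibrium for $N=2$ and $N=3$, on every finite horizon.
\end{theorem}

For two levels, coercivity can be checked on the quadratic parts when the nonlinear terms grow slowly. Write $H\gg0$ if $H\ge\delta I$ for some $\delta>0$. Set $H_1=\cR_1+L_1^*\bQ_1L_1$ and, when $H_1\gg0$,
\[
\cM=-H_1^{-1}L_1^*\bQ_1L_2,\qquad \tilde L=L_1\cM+L_2,\qquad H_2=\cR_2+\tilde L^*\bQ_2\tilde L.
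\]

\begin{corollary}\label{co:iff}
Let $N=2$ and $\Psi_1=\Psi_2=0$, and fix the operators in (H1) and (H2). The following are equivalent.
\begin{enumerate}
\item[(i)] $H_1\gg0$ and $H_2\gg0$.
\item[(ii)] The LQ game with $x=0$, $b=\sigma=0$ and $\Phi_i=0$ has an equilibrium for all $\rho_1,\rho_2$.
\item[(iii)] The game has an equilibrium for all $x,\rho_i,b,\sigma,\Phi_i$ as in (H1) and (H2) such that $b(t,y)-b(t,0)$ and $\sigma(t,y)-\sigma(t,0)$ are bounded and $|\Phi_i(\beta)|\le K(1+\|\beta\|_\infty)$ for some $K$.
\end{enumerate}
\end{corollary}

\subsection{Representation by Extended Lagrange Multipliers}

This subsection uses one more assumption. By Remark~\ref{re:source}, it allows linear mean terms in the dynamics and quadratic costs on the mean controls.

\medskip\noindent\textbf{(H4):} $N=2$, $b$ and $\sigma$ do not depend on $y$, $\Psi_1=\Psi_2=0$, $H_1\gg0$ and $H_2\gg0$.

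\medskip
For $\mu=(\mu_1,\mu_2)\in(\LL^2)^2$, let $J_i^\mu$ be the cost obtained by replacing $\Phi_i(\bar X)$ with $2\int_0^T\mu_i\cdot d\bar X$. Thus the multipliers act on the derivative of the mean. A multiplier $\tilde\lambda_i$ acting on $\bar X$ itself, as in \cite{XX,YXW}, corresponds to $\mu_i(t)=\int_t^T\tilde\lambda_i\,ds$. The resulting LQ game has an optimality system of the type introduced in \cite{Yong}.

\begin{lemma}\label{le:fbsde}
Assume (H1), (H2) and (H4). For each $\mu$, the system consisting of \eqref{eq:state} and
\begin{equation}\label{eq:fbsde}
\left\{\begin{aligned}
&dP=(\cA P+\cB_1p)dt+(\cC P+\cD_1p)dW,\\
&dY_1=-[\cA^*(Y_1+\mu_1)+\cC^*Z_1+\cQ_1X]dt+Z_1dW,\\
&dY_2=-[\cA^*(Y_2+\mu_2)+\cC^*Z_2+\cQ_2X+\cQ_1P]dt+Z_2dW,\\
&P(0)=0,\quad Y_1(T)=\cG_1X(T),\quad Y_2(T)=\cG_2X(T)+\cG_1P(T),\\
&\cR_iu_i+\rho_i+\cB_i^*(Y_i+\mu_i)+\cD_i^*Z_i=0,\qquad i=1,2,\\
&\cR_1p+\cB_1^*(Y_2+\mu_2)+\cD_1^*Z_2=0
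\end{aligned}\right.
\end{equation}
has a unique square-integrable adapted solution. Its controls $\bu^\mu=(u_1^\mu,u_2^\mu)$ form the unique equilibrium outcome for the costs $J_1^\mu,J_2^\mu$.
\end{lemma}

Let $\beta^0$ be the mean state under $\bu^0$, the equilibrium for $\mu=0$. We use the coordinates
\begin{equation}\label{eq:coord}
u_1=u_1^0+\cM w_2+w_1,\qquad u_2=u_2^0+w_2.
\end{equation}
Then $\frac{d}{dt}(\bar X-\beta^0)=\cK_1w_1+\cK_2w_2$, where
\[
\cK_1w=\EE[\cA X_\circ^{(w,0)}+\cB_1w],\qquad
\cK_2w=\EE[\cA X_\circ^{(\cM w,w)}+\cB_1\cM w+\cB_2w].
\]
Define $\Gamma_i=(\cK_iH_i^{-1}\cK_i^*)^{1/2}$ on $\LL^2$, and let $\mathbb H_i$ be the closure of its range. Write $\|w\|_H^2=\langle Hw,w\rangle$. Since $\|H_i^{-1}\cK_i^*\mu_i\|_{H_i}=\|\Gamma_i\mu_i\|$, the formula
\[
V_i\Gamma_i=H_i^{-1}\cK_i^*
\]
defines an isometry $V_i$ from $\mathbb H_i$ into $(\cU_i,\|\cdot\|_{H_i})$. Adjoints are still taken in the original inner products.

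Put $S=\tilde L^*\bQ_2L_1$. For $\alpha=(\alpha_1,\alpha_2)\in\mathbb H_1\times\mathbb H_2$, set
\[
\hat\alpha_1=\alpha_1,\qquad \hat\alpha_2=\alpha_2+V_2^*SV_1\alpha_1,\qquad
\beta_\alpha=\beta^0+\int_0^\cdot(\Gamma_1\alpha_1+\Gamma_2\alpha_2)\,ds,
\]
and define the deterministic costs
\begin{align*}
j_1(\alpha)&=\|\alpha_1\|^2+\Phi_1(\beta_\alpha),\\
j_2(\alpha)&=\|\hat\alpha_2\|^2+J_2^0(u_1^0+V_1\alpha_1,u_2^0)-\|SV_1\alpha_1\|^2_{H_2^{-1}}+\Phi_2(\beta_\alpha).
\end{align*}

\noindent\textbf{Problem (D).} Minimize $j_2(\alpha)$ over those $\alpha\in\mathbb H_1\times\mathbb H_2$ for which $\alpha_1$ minimizes $j_1(\cdot,\alpha_2)$.

\begin{theorem}\label{th:rep}
Assume (H1), (H2) and (H4). The solutions $\alpha$ of Problem (D) correspond bijectively to the solutions $\bu$ of Problem (NMF-L), through \eqref{eq:coord} and
\begin{equation}\label{eq:lift}
w_1=V_1\hat\alpha_1,\qquad w_2=V_2\hat\alpha_2-H_2^{-1}Sw_1.
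\end{equation}
For $\mu_i^\varepsilon=-(\Gamma_i+\varepsilon I)^{-1}\hat\alpha_i$, we have $\bu^{\mu^\varepsilon}\to\bu$ in norm as $\varepsilon\downarrow0$. Moreover, $\bu=\bu^\mu$ for some $\mu\in(\LL^2)^2$ under any one of the following conditions.
\begin{enumerate}
\item[(a)] $\Phi_1$ is convex with a Lipschitz Fr\'echet derivative, and $\Phi_2$ is locally Lipschitz.
\item[(b)] $\Phi_1$ and $\Phi_2$ depend on the mean state only at finitely many fixed times.
\item[(c)] $\cD_2=0$, and there is $c>0$ with $\|\cB_i^*\nu\|\ge c\|\nu\|$ for all $\nu\in\LL^2$ and $i=1,2$.
\end{enumerate}
\end{theorem}

Cases (b) and (c) need neither convexity nor differentiability of $\Phi_i$. For matrix coefficients, the inequality in (c) means $\EE[B_i(t)B_i(t)^\top]\ge c^2I$ for a.e.\ $t$. If $B_i$ is random, this can hold with a scalar control in any state dimension.

\begin{remark}
In the setting of Remark~\ref{re:source}, Lemma~\ref{le:fbsde} with $\mu=0$ gives the unique equilibrium. The leader's control is
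\[
u_2=-R_2^{-1}[\cB_2^*Y_2+\cD_2^*Z_2+\lambda_2],\qquad\lambda_2=\EE[\bar R_2]\bar u_2,
\]
and uniform positivity of $\bar Q_i$ and $\bar R_i$ is not needed. The paper \cite{YXW} also states an operator equation for the pair $(\bar u_i,\bar X)$. Its derivation uses multipliers for every such pair, and Proposition~\ref{pr:mult} shows that these need not exist even for a feasible pair. We therefore do not use that equation; Problem (D) takes its place.
\end{remark}

\section{Counterexamples and Sharpness}\label{sec:sharp}

The statements of this section are proved in \ref{app:C}.

\subsection{The Number of Levels}

In the compact, continuous games of \cite{Harris,HL}, the number of moves has no bearing on existence. In our class of games it does.

\begin{theorem}\label{th:four}
There are games satisfying (H1) and (H2) that have no equilibrium, in each of the following cases:
\begin{enumerate}
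\item[(i)] $N=4$ and (H3$^+$) holds;
\item[(ii)] $N=3$ and (H3) holds.
\end{enumerate}
In both examples the coefficients are deterministic, $b=\sigma=0$, $\cR_i=I$ and $\Psi_i=0$. Also,
\[
\Phi_i(\beta)=\int_0^Tf_i(t,\beta(t))\,dt+g_i(\beta(T)),
\]
with $f_i$ and $g_i$ locally Lipschitz in the state variable.
\end{theorem}

In these examples, player $2$ must concentrate its control on a short time interval to win a favourable response from player $1$. The top player can shrink that interval, but no control reproduces the limiting effect on the state.

\subsection{The Form of the Nonlinearity}

The mean cannot be replaced by a richer statistic of the law.

\begin{proposition}\label{pr:law}
Let $\Theta$ be a real function on the probability laws on $\RR^n$ with finite second moment, and suppose that $y\mapsto\Theta(\delta_y)$ is continuous. Consider the two-level games satisfying (H1), (H2) and (H3$^+$), with a term $g(\bar X(T),\Theta(\operatorname{Law}X(T)))$ added to $J_2$, where $g$ is bounded and continuous. All these games have an equilibrium if and only if $\Theta(\nu)$ depends only on the mean of $\nu$.
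\end{proposition}

Nor can the condition $\cD_i=0$ be removed from (H2).

\begin{proposition}\label{pr:control}
There is a two-level game without an equilibrium that satisfies (H1), (H3$^+$), and all of (H2) except $\cD_1=0$. In this game $\Phi_1=\Phi_2=\Psi_2=0$, and $\Psi_1$ is the convex indicator of the constraint $\bar u_1\ge0$.
\end{proposition}

\subsection{Nonexistence of Multipliers}

Finally, the limit in Theorem~\ref{th:rep} cannot always be avoided.

\begin{proposition}\label{pr:mult}
Let $T=1$, $X(0)=0$ and $dX=t\sgn(W(t))u_1\,dt$. Put $\beta^*(t)=t^2/2$ and
\[
J_1=\|u_1\|^2+5\|\bar X-\beta^*\|_\infty^{1/2},\qquad J_2=\|u_2\|^2.
\]
The unique equilibrium outcome is $(\sgn W,0)$, and it is not of the form $\bu^\mu$ with $\mu\in(\LL^2)^2$.

The control $\sgn W$ also minimizes $\|u_1\|^2$ subject to $\bar u_1=0$ and $\bar X=\beta^*$. However, it does not minimize $\|u_1\|^2+2\langle\lambda,\bar u_1\rangle+2\langle\tilde\lambda,\bar X\rangle$ for any $\lambda,\tilde\lambda\in\LL^2$.
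\end{proposition}

\section{Conclusion}\label{sec:end}

Existence in two-level mean-field Stackelberg games with random coefficients does not require an affine follower response. When the nonlinear terms depend only on the mean state, coercivity is enough. Under the standard sign conditions, existence extends to three levels and can fail at four.

For two levels with affine dynamics and uniformly convex quadratic parts, deterministic multipliers still describe every leader-optimal equilibrium, at least as a limit. We have not proved such a representation for nonlinear dynamics or for three levels. In the nonlinear two-level case, our uniqueness statement is generic and concerns only the leader's control.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{The Proof of the Existence Results}\label{app:A}

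\begin{proof}[The proof of Lemma~\ref{le:split}]
(i) Let $v_k\wto0$ and $\xi_k=\Lambda v_k$. For every $t$, the variables $\xi_k(t)$ converge weakly to zero in $L^2(\Omega)$, and their norms are bounded uniformly in $k$ and $t$. For a constant vector $e$, \eqref{eq:local} gives
\[
e\cdot\EE[(\cN\xi_k)(t)]=\EE[(\cN^*e)(t)\cdot\xi_k(t)]\qquad\text{for a.e.\ }t.
\]
The right side is uniformly bounded and tends to zero for a.e.\ $t$. Dominated convergence proves the claim.

(ii) Let $X_k$ and $X$ be the states under $\bu_k$ and $\bu$, and put $\xi_k=X_\circ^{\bu_k-\bu}$. The functions $\bar\xi_k$ tend to zero pointwise, and their derivatives are bounded in $\LL^2$. Hence $\|\bar\xi_k\|_\infty\to0$.

The process $\Delta_k=X_k-X-\xi_k$ solves the forward equation of Lemma~\ref{le:linear} with zero initial value and inputs $b(\cdot,\bar X_k)-b(\cdot,\bar X)$ and $\sigma(\cdot,\bar X_k)-\sigma(\cdot,\bar X)$. Therefore
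\[
\EE\sup_{s\le t}|\Delta_k(s)|^2\le K\int_0^t\big(\EE|\Delta_k(s)|^2+|\bar\xi_k(s)|^2\big)ds.
\]
By Gronwall's inequality, $\Delta_k\to0$ in $L^{2,c}_\FF(\RR^n)$. Thus $\bar X_k\to\bar X$ in $\mathscr C$, and $\Phi_i(\bar X_k)\to\Phi_i(\bar X)$.

Now expand \eqref{eq:cost} with $X_k=X+\xi_k+\Delta_k$. The terms linear in $\xi_k$ or in $\bu_k-\bu$ tend to zero by weak convergence, which gives \eqref{eq:split}. The last assertion follows because every bounded sequence has a weakly convergent subsequence.
\end{proof}

We say that level $j$ has \emph{property (P)} if all the sets $E_j(h)$ are nonempty and there is a bounded linear map $F_j:\cX\to\cU_1\times\dots\times\cU_j$ with the following property. Whenever $h_k\wto h$ and $a_k\in E_j(h_k)$, a subsequence of $a_k-F_jL(h_k-h)$ converges in norm to an element of $E_j(h)$.

Level $0$ has property (P) trivially. By weak compactness, (P) implies that $E_j$ maps bounded sets into bounded sets.

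\begin{lemma}\label{le:key}
Assume (H1), (H2), and (H3) for player $i$. Suppose that level $i-1$ has property (P).
\begin{enumerate}
\item[(a)] For each $h$, the function $J_i(\cdot,\cdot,h)$ attains its minimum on $\{(a,u):a\in E_{i-1}(u,h)\}$. Every minimizing sequence has a subsequence converging in norm to a minimizer. In particular, $E_i(h)\neq\emptyset$.
\item[(b)] There are a bounded linear map $F:\cX\to\cU_i$ and $c>0$ with the following property. If $h_k\wto h$ and $(a_k,u_k)\in E_i(h_k)$, then along a subsequence $(a_k,u_k)\wto(a,u)\in E_i(h)$. Along this subsequence, for every $u'\in\cU_i$ there is $a'\in E_{i-1}(u',h)$ such that
\begin{equation}\label{eq:defect}
J_i(a,u,h)+c\limsup_k\|u_k-u-FL(h_k-h)\|^2\le J_i(a',u',h).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\Pi=I+LF_{i-1},\qquad \bT=\Pi^*\bQ_i\Pi,\qquad H=\cR_i+L_i^*\bT L_i.
\]

\emph{Step 1: splitting along responses.} Let $(u_k,h_k)\wto(u,h)$ and $a_k\in E_{i-1}(u_k,h_k)$. Write $v_k=u_k-u$ and $\eta_k=L(h_k-h)$. By (P), there is $a\in E_{i-1}(u,h)$ such that, along a subsequence,
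\begin{equation}\label{eq:ak}
a_k=a+F_{i-1}(L_iv_k+\eta_k)+o(1)\qquad\text{in norm}.
\end{equation}
Thus $a_k\wto a$, and $L(a_k-a,v_k,h_k-h)=\Pi(L_iv_k+\eta_k)+o(1)$. By \eqref{eq:split},
\begin{equation}\label{eq:S1}
I_i(a_k,u_k,h_k)=I_i(a,u,h)+\langle Hv_k,v_k\rangle+2\langle L_i^*\bT\eta_k,v_k\rangle+\langle\bT\eta_k,\eta_k\rangle+o(1).
\end{equation}

\emph{Step 2: $H$ is positive up to finite rank.} Take $\delta,K$ from (H3) with $r=1$. Suppose that the spectral subspace of $H$ for $(-\infty,\delta/2]$ contains an infinite orthonormal sequence $(e_k)$. For $s>0$, apply Step 1 with $u_k=se_k\wto0$, $h_k=0$, and any $a_k\in E_{i-1}(se_k,0)$. Then (H3) and \eqref{eq:S1} give
\[
\delta s^2-K\le\sup_{a\in E_{i-1}(0,0)}I_i(a,0,0)+\delta s^2/2.
\]
The supremum is finite, so this fails for large $s$. Hence that spectral subspace is finite-dimensional.

Define $\hat H=\max(H,\delta/2)$ by functional calculus. Then $\hat H\ge(\delta/2)I$, and $\hat H-H$ has finite rank. Set
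\[
F=-\hat H^{-1}L_i^*\bT,\qquad \kappa(\eta)=\langle\bT\eta,\eta\rangle-\|F\eta\|_{\hat H}^2.
\]
Since $(\hat H-H)v_k\to0$ in norm, completing the square in \eqref{eq:S1} yields
\begin{equation}\label{eq:S2}
I_i(a_k,u_k,h_k)=I_i(a,u,h)+\|v_k-F\eta_k\|_{\hat H}^2+\kappa(\eta_k)+o(1).
\end{equation}

\emph{Step 3: proof of (a).} The infimum $m$ is finite, and (H3) bounds the controls $u_k$ of any minimizing sequence. Pass to a subsequence with $u_k\wto u$, and apply \eqref{eq:S2} with $\eta_k=0$. The functional $\Psi_i$ is weakly lower semicontinuous, so
\[
m\ge J_i(a,u,h)+\limsup_k\|u_k-u\|_{\hat H}^2.
\]
Since $J_i(a,u,h)\ge m$, the pair $(a,u)$ is a minimizer and $u_k\to u$. By \eqref{eq:ak}, also $a_k\to a$. A minimizer belongs to $E_i(h)$ by \eqref{eq:rec}.

\emph{Step 4: admissible corrections.} Let $h_k\wto h$ and $\eta_k=L(h_k-h)$. We construct $d_k\in\cU_i$ such that
\begin{equation}\label{eq:dk}
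\|d_k-F\eta_k\|\to0,\qquad \Psi_i(\bar u'+\bar d_k)=\Psi_i(\bar u')\quad\text{for all }u'\in\cU_i.
\end{equation}
If $\Psi_i\equiv0$, take $d_k=F\eta_k$. If $i=N$, there is no history, so $\eta_k=0$ and we take $d_k=0$.

In the remaining case, $\cD_i=0$ and $\cR_i$ is invertible. The definition of $F$ gives
\[
F=-\cR_i^{-1}L_i^*\bT(I+L_iF)-\cR_i^{-1}(\hat H-H)F.
\]
The second term has finite rank. By \eqref{eq:adj}, $\cR_i^{-1}L_i^*\xi=\cR_i^{-1}\cB_i^*Y^\xi$, and the expectation of this process is a compact function of $\xi$ by Lemma~\ref{le:split}(i). Hence $\EE[F\eta_k]\to0$ in $\LL^2$, and $d_k=F\eta_k-\EE[F\eta_k]$ satisfies \eqref{eq:dk}.

\emph{Step 5: proof of (b).} Fix $u^\circ$ with $\Psi_i(\bar u^\circ)<\infty$. By \eqref{eq:rec},
\[
J_i(a_k,u_k,h_k)\le J_i(a_k^\circ,u^\circ,h_k)\qquad\text{for some }a_k^\circ\in E_{i-1}(u^\circ,h_k).
\]
The right side is bounded, so $(u_k)$ is bounded by (H3). Choose a subsequence along which $u_k\wto u$, \eqref{eq:ak} and \eqref{eq:S2} hold, and the limit
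\[
\gamma=\lim_k\|u_k-u-F\eta_k\|_{\hat H}^2
\]
exists.

Fix $u'$. We may assume $\Psi_i(\bar u')<\infty$, since otherwise \eqref{eq:defect} is trivial. By \eqref{eq:rec}, there are $a_k'\in E_{i-1}(u'+d_k,h_k)$ with
\[
J_i(a_k,u_k,h_k)\le J_i(a_k',u'+d_k,h_k).
\]
Note that $d_k\wto0$. By \eqref{eq:S2} and \eqref{eq:dk}, along a further subsequence the right side equals
\[
J_i(a',u',h)+\kappa(\eta_k)+o(1)
\]
for some $a'\in E_{i-1}(u',h)$. The left side equals
\[
I_i(a,u,h)+\Psi_i(\bar u_k)+\gamma+\kappa(\eta_k)+o(1).
\]
Cancel $\kappa(\eta_k)$ and use the weak lower semicontinuity of $\Psi_i$. This gives $J_i(a,u,h)+\gamma\le J_i(a',u',h)$.

The quantities $a$, $u$ and $\gamma$ were chosen before $u'$. Hence \eqref{eq:defect} holds with $c=\delta/2$, and $(a,u)\in E_i(h)$ by \eqref{eq:rec}.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{th:follower}]
Apply Lemma~\ref{le:key} with $i=1$, so that $a$ and $a'$ are empty tuples. Part (a) gives $E_1(h)\ne\emptyset$. In part (b), $J_1(u,h)$ is finite, and taking $u'=u$ in \eqref{eq:defect} gives the asserted convergence. Taking $h_k=h$ proves compactness.
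\end{proof}

\begin{proof}[The proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:follower}, level $1$ has property (P). Hence Lemma~\ref{le:key} applies with $i=2$.

(i) Existence and the convergence of minimizing sequences are Lemma~\ref{le:key}(a). Changing $\rho_2$ affects neither $E_1$ nor the validity of (H3). The optimal value $V(\rho_2)$ is an infimum of affine functions, so it is concave. It is finite and locally bounded below by (H3), and is therefore continuous.

If $u_2$ is an optimal leader control for $\rho_2$, then
\[
V(\rho')\le V(\rho_2)+2\langle u_2,\rho'-\rho_2\rangle\qquad\text{for all }\rho'\in\cU_2.
\]
Thus $2u_2$ equals the G\^ateaux derivative of $V$ at $\rho_2$ whenever that derivative exists. Mazur's theorem \cite[Theorem 1.20]{Phelps} states that a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. Apply it to $-V$ on the separable space $\cU_2$.

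(ii) All the sets $E_2(u)$ are nonempty by Lemma~\ref{le:key}(a). Let $(a_k,u_k)$ be a minimizing sequence for Problem (NMF-L). By (H3), we may assume $u_k\wto u$. By Lemma~\ref{le:key}(b), we may also assume $a_k\wto a\in E_2(u)$. Since $q_3\ge0$, \eqref{eq:split} and the weak lower semicontinuity of $\Psi_3$ give $J_3(a,u)\le\liminf_kJ_3(a_k,u_k)$. So $(a,u)$ is a solution.

In both cases all the sets $E_{N-1}(u)$ are nonempty, so every solution belongs to $E_N$ by \eqref{eq:rec}. Finally, (H3$^+$) implies both (H3) and $q_N\ge0$.
\end{proof}

\begin{proof}[The proof of Corollary~\ref{co:iff}]
Clearly (iii) implies (ii).

Assume (ii), and consider the history $u_2=0$. The function $\langle H_1u,u\rangle+2\langle\rho_1,u\rangle$ has a minimizer for every $\rho_1$. Hence $H_1$ is nonnegative and onto. Being self-adjoint, it is then invertible, so $H_1\gg0$. For $\rho_1=0$, the response is $\cM u_2$ and the leader minimizes $\langle H_2u_2,u_2\rangle+2\langle\rho_2,u_2\rangle$. The same argument gives $H_2\gg0$.

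Assume (i), and take data as in (iii). By Lemma~\ref{le:linear}, $X-X_\circ^{\bu}$ is bounded in $L^{2,c}_\FF(\RR^n)$ uniformly in $\bu$. Hence
\[
|I_i(\bu)-q_i(\bu)|\le K(1+\|\bu\|).
\]
With $w=u_1-\cM u_2$, we have $q_1(\bu)=\|w\|_{H_1}^2+q_1(\cM u_2,u_2)$. This gives (H3) for player $1$.

If $u_1\in E_1(u_2)$, comparison with $\cM u_2$ gives $\|w\|_{H_1}^2\le K(1+\|w\|+\|u_2\|)$. Therefore $\|w\|\le K(1+\|u_2\|^{1/2})$, and
\[
I_2(\bu)\ge\|u_2\|_{H_2}^2-K(1+\|u_2\|^{3/2}).
\]
So (H3) holds for player $2$ as well, and Theorem~\ref{th:main} gives (iii).
\end{proof}

\section{The Proof of the Multiplier Representation}\label{app:B}

\begin{proof}[The proof of Lemma~\ref{le:fbsde}]
The follower's cost is quadratic with Hessian $2H_1$, so its response is unique and affine with linear part $\cM$. The leader's reduced cost has Hessian $2H_2$. Hence the equilibrium outcome is unique, and it is characterized by
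\[
\nabla_1J_1^\mu=0,\qquad \nabla_2J_2^\mu+\cM^*\nabla_1J_2^\mu=0.
\]
Since $\cM^*=-L_2^*\bQ_1L_1H_1^{-1}$, the second equation holds if and only if there is $p\in\cU_1$, necessarily unique, with
\[
\tfrac12\nabla_1J_2^\mu+\cR_1p+L_1^*\bQ_1L_1p=0,\qquad
\tfrac12\nabla_2J_2^\mu+L_2^*\bQ_1L_1p=0.
\]
We have $\int_0^T\mu_i\cdot d\bar X=\langle\mu_i,\cA X+\cB_1u_1+\cB_2u_2+b\rangle$. Therefore
\[
\tfrac12\nabla_jJ_i^\mu=\mathbf 1_{\{i=j\}}(\cR_iu_i+\rho_i)+\cB_j^*\mu_i+L_j^*\big(\cQ_iX+\cA^*\mu_i,\ \cG_iX(T)\big).
\]
Write $L_1p=(P,P(T))$ and use \eqref{eq:adj}. The three stationarity conditions then become exactly \eqref{eq:fbsde}. By Lemma~\ref{le:linear}, the triple $(u_1,u_2,p)$ determines all the other unknowns.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{th:rep}]
\emph{The reduction.} Since $\bu^0$ is the equilibrium for $\mu=0$, in the coordinates \eqref{eq:coord} we have
\begin{equation}\label{eq:normal}
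\begin{aligned}
J_1^0(\bu)&=\|w_1\|_{H_1}^2+c(w_2),\\
J_2^0(\bu)&=J_2^0(u_1^0+w_1,u_2^0)+\|w_2\|_{H_2}^2+2\langle Sw_1,w_2\rangle,
\end{aligned}
\end{equation}
where $c$ does not depend on $w_1$.

The range of $V_i$ is the closure of $\Ran(H_i^{-1}\cK_i^*)$, which is the $H_i$-orthogonal complement of $\ker\cK_i$. Also, $\cK_iV_i=\Gamma_i$ on $\Ran\Gamma_i$, and hence on $\mathbb H_i$. So each $w_i$ decomposes uniquely as
\[
w_i=V_i\alpha_i+n_i,\qquad \alpha_i=V_i^*H_iw_i\in\mathbb H_i,\quad n_i\in\ker\cK_i.
\]
In these variables $\bar X=\beta_\alpha$, and
\[
J_1=j_1(\alpha)+\|n_1\|_{H_1}^2+c(w_2).
\]
Thus $u_1\in E_1(u_2)$ if and only if $n_1=0$ and $\alpha_1$ minimizes $j_1(\cdot,\alpha_2)$. This condition does not involve $n_2$.

Let $n_1=0$. Then $w_2+H_2^{-1}Sw_1=V_2\hat\alpha_2+n$, where $n$ ranges over $\ker\cK_2$ as $n_2$ does. Completing the square in \eqref{eq:normal} gives $J_2=j_2(\alpha)+\|n\|_{H_2}^2$. Hence $\bu$ solves Problem (NMF-L) exactly when $\alpha$ solves Problem (D), $n_1=0$ and $n=0$. This is \eqref{eq:lift}.

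\emph{The limit.} By \eqref{eq:normal}, the coordinates of $\bu^\mu$ satisfy
\begin{equation}\label{eq:wmu}
H_1w_1=-\cK_1^*\mu_1,\qquad H_2w_2+Sw_1=-\cK_2^*\mu_2.
\end{equation}
They are therefore given by \eqref{eq:lift} with $\hat\alpha_i$ replaced by $-\Gamma_i\mu_i$. Since $\hat\alpha_i\perp\ker\Gamma_i$, the spectral theorem gives $\Gamma_i(\Gamma_i+\varepsilon I)^{-1}\hat\alpha_i\to\hat\alpha_i$. Thus $\bu^{\mu^\varepsilon}\to\bu$.

\emph{Exact multipliers.} For a solution $\bu$, put $s_1=H_1w_1$ and $s_2=H_2w_2+Sw_1$. By \eqref{eq:wmu}, it suffices to show $s_i\in\Ran\cK_i^*$ for $i=1,2$. Let $\mathcal I:\LL^2\to\mathscr C$ denote integration from $0$.

(a) For $\gamma\in\mathscr C$, the function $\|w\|_{H_1}^2+\Phi_1(\beta^0+\mathcal I\cK_1w+\gamma)$ is strongly convex in $w$. Its minimizer $w(\gamma)$ satisfies
\[
2H_1w(\gamma)+\cK_1^*\mathcal I^*\Phi_1'(\beta^0+\mathcal I\cK_1w(\gamma)+\gamma)=0.
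\]
The follower's response is $w_1=w(\mathcal I\cK_2w_2)$, so $s_1\in\Ran\cK_1^*$.

The gradient above is strongly monotone in $w$ and Lipschitz in $\gamma$, so $\gamma\mapsto w(\gamma)$ is Lipschitz. Replace $w_2$ by $w_2+\varepsilon d$ with $\varepsilon>0$, and let the follower respond. Both $w_1$ and $\bar X$ change by at most $K\varepsilon\|\cK_2d\|$. By optimality, \eqref{eq:normal} and the local Lipschitz property of $\Phi_2$,
\[
0\le2\varepsilon\langle s_2,d\rangle+K\varepsilon\|\cK_2d\|+O(\varepsilon^2)\qquad(\varepsilon\downarrow0),
\]
with $K$ independent of $d$. Applying this to $\pm d$ gives $|\langle s_2,d\rangle|\le K\|\cK_2d\|$. Hence $\cK_2d\mapsto\langle s_2,d\rangle$ is a well-defined bounded functional on $\Ran\cK_2$. By the Riesz theorem, $s_2\in\Ran\cK_2^*$.

(b) Let $\mathcal E$ be evaluation at the finitely many times, and put $\Lambda_i=\mathcal E\mathcal I\cK_i$. Varying $w_1$ in $\ker\Lambda_1$ does not change $\Phi_1$, so $s_1\perp\ker\Lambda_1$. Varying $w_2$ in $\ker\Lambda_2$ with $w_1$ fixed keeps the follower optimal and does not change $\Phi_2$, so $s_2\perp\ker\Lambda_2$. Since $\Lambda_i$ has finite rank, $s_i\in\Ran\Lambda_i^*\subset\Ran\cK_i^*$.

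(c) By \eqref{eq:lift}, $s_i$ lies in the closure of $\Ran\cK_i^*$. By the closed range theorem, it suffices to show that $\cK_i$ has closed range. The operator $\Sigma_i\nu=\EE[\cB_i\cB_i^*\nu]$ on $\LL^2$ satisfies $\Sigma_i\ge c^2I$. By Lemma~\ref{le:split}(i), modulo compact operators on $\LL^2$,
\[
\cK_1\cB_1^*=\Sigma_1,\qquad \cK_2\cB_2^*=\Sigma_2+\EE\,\cB_1\cM\cB_2^*.
\]
The adjoint of the last term is $-\EE\,\cB_2L_2^*\bQ_1L_1H_1^{-1}\cB_1^*$. Since $\cD_2=0$, we have $L_2^*\xi=\cB_2^*Y^\xi$, so this operator is also compact by Lemma~\ref{le:split}(i).

Thus both operators $\cK_i\cB_i^*$ are Fredholm on $\LL^2$. Consequently $\Ran\cK_i$ contains a closed subspace of finite codimension, and so it is closed.
\end{proof}

\section{The Proof of the Counterexamples}\label{app:C}

\begin{proof}[The proof of Theorem~\ref{th:four}]
(i) Take $T=2$, $n=5$, $x=0$, scalar controls, and
\begin{gather*}
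dX^j=\mathbf 1_{[0,1]}u_j\,dt\quad(j=1,3,4),\\
dX^2=\mathbf 1_{[1,2]}u_2\,dt,\qquad dX^5=\mathbf 1_{[1,2]}\sqrt{2-t}\,u_2\,dW.
\end{gather*}
For $j=1,3,4$, put
\[
z_j=\min\{1,\max\{0,\bar X^j(1)\}\},\qquad \ell_j=\|u_j\|^2-z_j^2.
\]
Then $\ell_j\ge0$, and the control $z\mathbf 1_{[0,1]}$ with $z\in[0,1]$ gives $z_j=z$ and $\ell_j=0$.

Write $\tau=z_4$ and $k_\tau(t)=\frac12((1+\tau-t)^+)^2\mathbf 1_{[1,2]}(t)$, so that $\|k_\tau\|^2=\tau^5/20$. Define
\begin{align*}
\Delta&=\|k_\tau\|-\int_1^2(1+\tau-t)^+\bar X^2(t)\,dt=\|k_\tau\|-\langle k_\tau,u_2\rangle,\\
\theta&=1+\tau(2z_3-1)\ge0,\\
\phi&=(1-z_3)(1-\tau+4z_3)=1-\tau+z_3(3+\tau-4z_3)\ge0.
\end{align*}
The costs are
\begin{align*}
J_1&=\ell_1+z_1\Delta+\int_1^2|\bar X^2|^2dt,& J_2&=\|u_2\|^2-\theta z_1,\\
J_3&=\ell_3+\EE|X^5(2)|^2+\phi,& J_4&=\ell_4+\tau+z_3.
\end{align*}
Each $z_j$ can be read from $\bar X(t)$ at any $t\in[1,2]$, so the functionals $\Phi_i$ have the stated form. They are bounded below, and (H3$^+$) holds.

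Suppose that an equilibrium exists. Neither $\Delta$ nor the integral in $J_1$ depends on $u_1$. Hence player $1$ chooses $z_1=0$ when $\Delta>0$, and $z_1=1$ when $\Delta<0$.

\emph{Histories with $\tau>0$.} Put $e_\tau=k_\tau/\|k_\tau\|$. A response with $z_1>0$ requires $\langle e_\tau,u_2\rangle\ge1$. This forces $\|u_2\|\ge1$, with equality only for $u_2=e_\tau$.

If $\theta<1$, the control $u_2=0$ costs player $2$ zero, and every other control costs more. So player $2$ chooses $u_2=0$.

If $\theta>1$, the control $(1+\varepsilon)e_\tau$ forces $z_1=1$ for every $\varepsilon>0$. The equilibrium cost of player $2$ is therefore at most $1-\theta<0$. This is possible only for $z_1=1$ and $u_2=e_\tau$. In that case
\begin{equation}\label{eq:conc}
\EE|X^5(2)|^2=\int_1^2(2-t)e_\tau(t)^2dt=1-\tau/6.
\end{equation}

Now consider player $3$. The control $u_3=0$ gives $\theta<1$ and $J_3=1-\tau$. A control with $0<z_3\le1/2$ gives $J_3\ge\phi>1-\tau$. A control with $z_3>1/2$ gives $\theta>1$ and $J_3\ge1-\tau/6>1-\tau$. So player $3$ chooses $z_3=0$, and $J_4=\ell_4+\tau$.

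\emph{Histories with $\tau=0$.} Here $\theta=1$. The control $u_2=0$ gives $J_2\le0$, so the equilibrium choice satisfies $\|u_2\|^2\le z_1\le1$. Since $2-t<1$ for $t>1$, it follows that
\begin{equation}\label{eq:strict}
\EE|X^5(2)|^2=\EE\int_1^2(2-t)u_2^2\,dt<1,
\end{equation}
however ties are broken. By choosing $u_3=\mathbf 1_{[0,1]}$, player $3$ therefore obtains $J_3<1$. Its equilibrium choice must then have $\phi<1$, that is, $z_3>3/4$. So $J_4>3/4$.

Thus every control gives player $4$ a positive cost, while $u_4=\tau\mathbf 1_{[0,1]}$ gives cost $\tau$ for each $\tau\in(0,1]$. Player $4$ has no optimal control, which is a contradiction.

(ii) Remove player $3$, put $\theta=1+\tau$, and give the top player the cost $\ell_4-\EE|X^5(2)|^2$. The analysis of players $1$ and $2$ is unchanged. Every equilibrium outcome of their subgame has $\|u_2\|\le1$, so the top player's cost is at least $\|u_4\|^2-2$. Hence (H3) holds.

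By \eqref{eq:conc}, that cost equals $\ell_4-1+\tau/6$ when $\tau>0$. By \eqref{eq:strict}, it exceeds $-1$ when $\tau=0$. Its infimum $-1$ is not attained, so there is no equilibrium.
\end{proof}

\begin{proof}[The proof of Proposition~\ref{pr:law}]
If $\Theta$ depends only on the mean, the added term is a bounded continuous function of $\bar X(T)$, and Theorem~\ref{th:main} applies.

Otherwise there is a law $\nu_0$ with mean $y_0$ and $\Theta(\nu_0)\ne\Theta(\delta_{y_0})$. Take $T=1$, $X(0)=0$, $dX=u_2\,dt$, $J_1=\|u_1\|^2$, and
\[
J_2=\|u_2\|^2-M\min\big\{1,|\Theta(\operatorname{Law}X(1))-\Theta(\delta_{\bar X(1)})|\big\}.
\]
For any law $\nu$ with finite second moment and any $\varepsilon\in(0,1)$, there is an $\cF_\varepsilon$-measurable variable $\xi$ with law $\nu$. The control $u_2=\xi\mathbf 1_{(\varepsilon,1]}/(1-\varepsilon)$ gives $X(1)=\xi$ and $\|u_2\|^2=\EE|\xi|^2/(1-\varepsilon)$. Taking $\nu=\nu_0$ shows that $\inf J_2<0$ for large $M$.

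Suppose that $u_2$ is optimal. Applying the same construction to $\nu=\operatorname{Law}X(1)$ and letting $\varepsilon\downarrow0$ gives $\|u_2\|^2\le\EE|X(1)|^2$. Equality in the Cauchy--Schwarz inequality then forces $u_2(t)=X(1)$ a.e. Hence $X(1)=X(t)/t$ is $\cF_t$-measurable for every $t>0$, and it is deterministic by Blumenthal's zero-one law. But then $J_2\ge0$, which is a contradiction.
\end{proof}

\begin{proof}[The proof of Proposition~\ref{pr:control}]
We adapt Bolza's classical oscillation example. Take $T=1$, $x=0$, and
\begin{gather*}
dX^1=(u_1-2u_2+2)dW,\qquad dX^2=(u_1-1)dW,\qquad dX^3=(u_1-\tfrac14)dt,\\
I_1=\|u_1\|^2+\EE|X^1(1)|^2,\qquad J_2=\|u_2\|^2+3\EE|X^2(1)|^2+\|X^3\|^2.
\end{gather*}
By It\^o's isometry, $I_1=\|u_1\|^2+\|u_1-2(u_2-1)\|^2$. Separating means from fluctuations shows that the unique response under $\bar u_1\ge0$ is
\[
\bar u_1=(\bar u_2-1)^+,\qquad u_1-\bar u_1=u_2-\bar u_2.
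\]
Jensen's inequality gives
\[
J_2\ge\int_0^1\big(\psi(\bar u_2)+|\bar X^3|^2\big)dt,\qquad \psi(v)=v^2+3\big((v-1)^+-1\big)^2,
\]
with equality for deterministic $u_2$. We have $\psi(v)=3+v^2$ for $v\le1$, and $\psi(v)=3+4(v-3/2)^2$ for $v\ge1$.

Let $u_2$ alternate between $0$ and $3/2$ on intervals of equal length tending to zero. Then $u_1$ alternates between $0$ and $1/2$, so $X^3\to0$ uniformly and $J_2\to3$. On the other hand, $J_2=3$ would require both $\bar u_1\in\{0,1/2\}$ and $\bar u_1=1/4$ a.e. So the infimum is not attained.
\end{proof}

\begin{proof}[The proof of Proposition~\ref{pr:mult}]
Put $e=\sgn(W)u_1-1$, $\gamma(t)=\bar X(t)-\beta^*(t)=\int_0^ts\,\bar e(s)\,ds$, and $r=\|\gamma\|_\infty$. For $\tau\in(0,1]$, use the Cauchy--Schwarz inequality on $[0,\tau]$ and integrate $\bar e=\dot\gamma/t$ by parts on $[\tau,1]$. This gives
\[
\Big|\int_0^1\bar e\,dt\Big|\le\sqrt\tau\,\|e\|+\frac{2r}{\tau}.
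\]
Hence
\[
\|u_1\|^2=1+2\int_0^1\bar e\,dt+\|e\|^2\ge1-\tau-\frac{4r}{\tau}.
\]
If $0<r\le1/4$, the choice $\tau=2\sqrt r$ gives $J_1\ge1+\sqrt r$. If $r>1/4$, then $J_1>5/2$. If $r=0$, then $\bar e=0$ and $J_1=\|u_1\|^2=1+\|e\|^2$.

So $u_1=\sgn W$ is the unique response, and the leader chooses $u_2=0$. Since $\sgn W$ has mean zero, the case $r=0$ also shows that it solves the constrained problem.

In \eqref{eq:fbsde} we have $Y_1=0$, so $u_1^\mu=-t\sgn(W)\mu_1$. This equals $\sgn W$ only if $\mu_1=-1/t$, which is not in $\LL^2$. Finally, the minimizer of $\|u_1\|^2+2\langle\lambda,\bar u_1\rangle+2\langle\tilde\lambda,\bar X\rangle$ is
\[
-\lambda(t)-t\sgn(W(t))\int_t^1\tilde\lambda\,ds.
\]
This equals $\sgn W$ only if $\lambda=0$ and $\int_t^1\tilde\lambda\,ds=-1/t$, which is impossible because the left side is bounded.
\end{proof}

\end{document}
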